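# The Series-Parallel Threshold for Recovering Planted Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planted partition model with constant edge probabilities $q<p$ and clusters of size $c\sqrt n$. The algorithm of Cole, Friedland and Reyzin applies a spectral function to the adjacency matrix and then works on the entries of the result. We ask how small $c$ can be if spectral and entrywise steps are allowed to alternate. For polynomial steps the answer is an explicit constant $c_*$, whose square is the radius of convergence of the generating function of 2-connected series-parallel graphs. It always lies below the Kesten–Stigum bound: for $p=1$, $q=1/2$ it is about $0.358$, against $1$. Above $c_*$ we recover the partition exactly with $O(\log n)$ matrix multiplications. Below $c_*$ we determine the best signal-to-noise ratio that alternation can reach, and we prove a lower bound for polynomials of degree up to order $\sqrt n$.

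## 1 Introduction and previous work

Suppose that a clique on $c\sqrt n$ vertices is hidden in the random graph $G(n,1/2)$. Alon, Krivelevich and Sudakov [1] found it from one eigenvector when $c$ is large. By guessing some of its vertices they handled every $c>0$, at a cost of $n^{O(\log(1/c))}$. The constant therefore matters once the method or the running time is fixed. Deshpande and Montanari [9] reached every $c>1/\sqrt e\approx0.607$ in nearly linear time.

In the *planted partition* model every vertex belongs to one of $k$ hidden clusters of size $s$. Edges appear with probability $p$ inside clusters and $q$ between them. Cole, Friedland and Reyzin [8] recover the clusters in time $O(n^3)$ when $s\ge c\sqrt n$ for a large constant $c$. They compute a spectral projector of the adjacency matrix and then select its largest entries.

What happens if the output of an entrywise step is fed into another spectral step, and so on? The regime $s\asymp k\asymp\sqrt n$ of [8] is special here. Each single entry of the square of the centered adjacency matrix has a constant signal-to-noise ratio. Nonlinear functions of the entries can then extract more information, which the next spectral step can pool. We find the exact point at which this feedback diverges. For cliques our results read as follows, with $\mathrm{MM}(n)$ the cost of multiplying two $n\times n$ matrices.

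**Theorem 1.** *Let $p=1$, $q=1/2$ and $s\sim c\sqrt n$, and let $c_*=0.3577\ldots$ be given by (2.1).*

1. *If $c>c_*$, a bounded number of alternating polynomial steps reaches any prescribed signal-to-noise ratio. The partition can then be recovered with probability $1-o(1)$ in time $O(\mathrm{MM}(n)\log n)$.*
2. *If $c\le c_*$, no bounded number of such steps reaches signal-to-noise ratio $1.87$.*
3. *If $c\ge0.482$, the cluster of any given vertex can be found in time $O(n^2\log n)$.*
4. *If $c\ge0.298$, alternation combined with guessing pairs of vertices recovers the partition in time $O(\mathrm{MM}(n)\log^2n)$.*

Earlier exact recovery guarantees in this regime need a large constant [2, 6, 8] or extra logarithmic factors [15]. The usual benchmark for spectral methods is the Kesten–Stigum bound, which is $c=1$ in Theorem 1. Chin, Mossel, Sohn and Wein [7] proved low-degree hardness below that bound for $k\le n^{1/2-\epsilon}$ and crossed it in sparse graphs for $k\ge n^{1/2+\epsilon}$. They left the window $k\approx\sqrt n$ open. The low-degree bounds and motif counts of [5, 11, 14] locate thresholds up to logarithmic or larger factors, so they do not see the constant.

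The closest work is that of Kunisky and Mao [12] on a *single* planted clique. They use signed counts of connected patterns of bounded treewidth, and they accelerate treewidth two, as well as seeded trees, by matrix multiplication. A partition differs in two ways.

First, the background of a cluster consists of $k-1$ other clusters. Signed subgraph counts are not orthogonal under this law. Lemma 7 and Theorem 14, our main technical contributions, deal with this.

Second, only 2-connected patterns carry information, so the thresholds change. Part 3 of Theorem 1 is below $1/\sqrt e$ because every vertex is a free seed. On the other hand, as $p\downarrow q$ the ratio of $c_*$ to the Kesten–Stigum bound tends to $1$, whereas a single hidden set can still be found at $1/\sqrt e$ times that bound [9].

Several ingredients are borrowed. The equation for $c_*$ is the one used by Bodirsky, Giménez, Kang and Noy [3] to enumerate series-parallel graphs. Summing such diagrams is the hypernetted-chain method from the theory of liquids [13]. Our bookkeeping resembles the diagram calculus for vector iterations in [10]. The lower bound follows the dual-certificate approach of Sohn and Wein [17], with a new certificate in closed form. The rounding step adapts "preprocessing the randomness" from [8].

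Our lower bounds concern the classes of statistics defined below. They do not apply to all fast algorithms, as part 4 of Theorem 1 shows.

### 1.1 Outline

Section 2 defines the model and the thresholds, and Section 3 gives the algorithms and their running times. Sections 4 and 5 identify the computed matrices as sums over series-parallel networks. Section 6 proves that the algorithms are correct. Section 7 proves the lower bounds.

## 2 The planted partition problem

**Definition 2 (Planted partition model).** Fix constants $0<q<p\le1$ and $c>0$. The set $[n]$ is divided into $k$ clusters, each of size $(1+o(1))s$, where $s=n/k=(c+o(1))\sqrt n$. Pairs of vertices become edges independently, with probability $p$ inside a cluster and $q$ otherwise.

Equal sizes give the model of [8]. The problem is to recover the clusters from the graph, given $p,q,k$. We treat $s$ as an integer. "Almost surely" (a.s.) means with probability $1-o(1)$. The main quantities are:

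- $\lambda=(p-q)/\sqrt{q(1-q)}$ and $\chi=\lambda^2$. The Kesten–Stigum bound is $c=1/\lambda$.
- $\rho=s/k=n/k^2$, which tends to $c^2$.
- $H$, the matrix with $H_{ij}=1$ if $i,j$ share a cluster and $H_{ij}=0$ otherwise.
- $B$, the matrix with zero diagonal and $B_{ij}=(\hat a_{ij}-q)/\sqrt{q(1-q)}$, where $(\hat a_{ij})$ is the adjacency matrix.

For $i\ne j$ we have $\mathrm E B_{ij}=\lambda H_{ij}$. We also have the identity $B_{ij}^2=1+\kappa B_{ij}$, where $\kappa=(1-2q)/\sqrt{q(1-q)}$.

### 2.1 Matrix notation

A *root* is a set $R$ of $r$ vertices. We need $r=2$ only for part 4 of Theorem 1. Otherwise $r=1$, and a root is just a vertex. The matrices we build have rows indexed by vertices and columns indexed by roots, and their $(i,R)$ entry is zero when $i\in R$. We use the following notation.

- $J$ has entries $J_{iR}=1$ for $i\notin R$.
- $M\circ M'$ is the entrywise product.
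- $M\star M'$ is $MM'/k$ with the entries $i\in R$ reset to zero. Here $M$ is square.
- $M[U]$ is the principal submatrix of a square matrix on the set $U$.

**Definition 3 (Alternating program).** A *program* is a list of square matrices whose length does not depend on $n$. The first is $B$. Each later one is obtained from earlier ones $M,M'$ as one of
$$aM+a'M',\qquad M^\top,\qquad M\star M',\qquad M\circ M'-aJ .$$
The scalars are deterministic and bounded. In the last operation, $a$ centers the entries: it is within $O(n^{-1/2})$ of the mean of an off-diagonal entry of $M\circ M'$ in $G(n,q)$.

Let $M$ be the last matrix of a program. Fix a vertex $j$, another vertex $i$ in its cluster, and a vertex $i'$ outside it. Put
$$\mathrm{SNR}(M)=\frac{(\mathrm EM_{ij}-\mathrm EM_{i'j})^2}{\operatorname{Var}M_{i'j}}.$$
We consider only programs for which the denominator stays bounded away from zero.

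### 2.2 The thresholds

Let $\psi(\gamma)=(1+\chi)e^\gamma-1-\gamma$, and define
$$c_*^2=\max_{\gamma>0}\frac{\gamma}{\psi(\gamma)\,(\psi(\gamma)+\gamma)},\qquad \xi_r=\max_{\gamma>0}\frac{\gamma}{(1+\chi)^re^\gamma-1}.\tag{2.1}$$
Since $\psi(\gamma)>\chi$ for $\gamma>0$, we always have $c_*<1/\lambda$. Taking $\gamma=\chi^{2/3}$ shows that $\lambda c_*\to1$ as $\chi\to0$. By [3, Section 2], $c_*^2$ is the radius of convergence of the exponential generating function of 2-connected series-parallel graphs with weight $\chi$ per edge.

For $c\le c_*$, let $\gamma_c$ be the least positive solution of
$$c^2=\frac{\gamma}{\psi(\gamma)\,(\psi(\gamma)+\gamma)},\tag{2.2}$$
and put $\phi_c=\psi(\gamma_c)+\gamma_c$.

When $\chi=1$ we get $c_*^2\approx0.12800$, $\phi_{c_*}\approx1.868$, $\xi_1\approx0.23196$ and $\xi_2\approx0.10183$. In that case the increasing function $c^2\psi(\gamma_c)$ passes $\xi_2$ at $c\approx0.29785$.

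## 3 The cluster identification algorithms

Theorem 1 is the case $\chi=1$ of the next two theorems.

**Theorem 4.** *There are randomized algorithms with the following guarantees, each holding a.s.*

*(a) If $c>c_*$, the partition is recovered in time $O(\mathrm{MM}(n)\log n)$.*

*(b) If $c^2\chi>\xi_1$, the cluster of a given vertex is recovered in time $O(n^2\log n)$.*

*(c) If $c\le c_*$ and $c^2\psi(\gamma_c)>\xi_2$, the partition is recovered in time $O(\mathrm{MM}(n)\log^2n)$.*

**Theorem 5.** *The supremum of $\limsup_n\mathrm{SNR}(M)$ over all programs equals $\phi_c$ if $c\le c_*$, and is infinite if $c>c_*$.*

The algorithms use a large constant $L$ and the truncated exponential $e_L(\gamma)=\sum_{m=0}^L\gamma^m/m!$. Given a matrix $\Gamma$ and a number $\gamma$, define entrywise Hermite polynomials by
$$Q_0=J,\qquad Q_1=\Gamma,\qquad (m+1)Q_{m+1}=\Gamma\circ Q_m-\gamma Q_{m-1}.\tag{3.1}$$
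Let $\Lambda_{iR}=\prod_{j\in R}(1+\lambda B_{ij})$ for $i\notin R$. The entrywise step is
$$\mathrm{Par}(\Gamma,\gamma)=\Lambda\circ(Q_0+\dots+Q_L)-J.$$

**Algorithm 1 (all scores, $r=1$).** Start with $\Gamma=0$ and $\gamma=0$. Repeat $L$ times:

1. Set $K=\mathrm{Par}(\Gamma,\gamma)-\Gamma$ and $b=(1+\chi)e_L(\gamma)-1-\gamma$.
2. Set $S_0=0$, $S_1=K$, and $S_{m+1}=K\star S_m-\rho b\,S_{m-1}$ for $1\le m<L$.
3. Set $\Gamma=S_2+\dots+S_L$ and $\gamma=\sum_{m=2}^L\rho^{m-1}b^m$.

**Algorithm 2 (scores with $K$ held fixed).** Given a square matrix $K$ and a number $b$, start with $\Gamma_0=F_{-1}=0$ and $\gamma_0=0$. For $0\le t<L$ set
$$F_t=\mathrm{Par}(\Gamma_t,\gamma_t),\qquad \Gamma_{t+1}=K\star F_t-\rho b\,F_{t-1},\qquad \gamma_{t+1}=\rho b\,\big((1+\chi)^re_L(\gamma_t)-1\big).$$
Output $\Gamma=\Gamma_L$ and $\gamma=\gamma_L$. Each column can be computed on its own.

**Algorithm 3 (rounding).** Given column $R$ of $\Gamma$ and the number $\gamma$, and with $\epsilon=(p-q)/3$:

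1. Let $U=\{i:\Gamma_{iR}>\gamma/2\}$.
2. Multiply a standard Gaussian vector $\lceil4\ln n\rceil$ times by $B[U]$. Extend the result by zeros to $\mathbf y\in\mathbb R^n$.
3. Let $W$ consist of the $s$ indices with the largest $|y_i|$. If $\mathbf 1_W^\top B\mathbf 1_W<(1-\epsilon)\lambda s^2$, return nothing.
4. Return the set of vertices with more than $(p+q)s/2$ neighbors in $W$.

We will see that $\Gamma_{iR}$ has mean about $\gamma$ on the cluster containing $R$, mean about $0$ elsewhere, and variance about $\gamma$. When $\gamma$ is large, $U$ keeps most of one cluster and little of every other. That cluster is then far above the spectral threshold inside $U$.

### 3.1 Running time

We count arithmetic operations. Algorithm 1 uses $O(1)$ matrix products. One column of Algorithm 2 costs $O(n^2)$, and one call of Algorithm 3 costs $O(n^2\log n)$.

We can run $n$ calls of Algorithm 3 together. If the columns of $Z$ are the indicators of the sets $U$, then step 2 iterates $Y\mapsto Z\circ(BY)$. Steps 3 and 4 need $O(1)$ further products. So $n$ columns cost $O(\mathrm{MM}(n)\log n)$.

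## 4 Networks and their polynomials

### 4.1 Networks

Fix a root $R$ and a vertex $i\notin R$, and call these vertices the *poles*. A *graph* $\alpha$ is a set of pairs from $[n]$, and $B^\alpha=\prod_{e\in\alpha}B_e$. Its vertex set $V(\alpha)$ consists of the poles and the endpoints of its edges. Vertices that are not poles are *inner*. Let $v(\alpha)$ be the number of inner vertices, and let $f(\alpha)$ be the number of components without a pole.

An *$i$–$R$ path* is a simple path that starts at $i$ and meets $R$ exactly in its last vertex. The graph $\alpha$ is an *$(i,R)$-network* if each of its edges lies on an $i$–$R$ path in $\alpha$. The empty graph is a network, and every network has $f(\alpha)=0$. For $r=1$, exchanging the poles gives the *reversal* $\bar\alpha$.

**Series composition.** Let $\alpha$ be a nonempty $(i,l)$-network and $\beta$ a nonempty $(l,R)$-network with $V(\alpha)\cap V(\beta)=\{l\}$. Their union, written $\alpha\cdot\beta$, is a *series network*. A nonempty network that is not series is a *link*. Every nonempty network is uniquely a series composition of links: cut it at the inner vertices that lie on all $i$–$R$ paths.

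**Parallel composition.** This is the union of networks that have the same poles and share no edge or inner vertex. A *piece* of a network is either an edge from $i$ to $R$, or a component of the graph induced on the inner vertices together with all edges touching it. Every network is the parallel composition of its pieces. A series network has only one piece.

For $r=1$, the *series-parallel* (SP) networks are those generated from the single edge by these two compositions. Induction on the construction shows that the reversal, the links and the pieces of an SP network are SP. It also shows that each piece is an edge or a series network.

A *family* $\mathcal F$ is a collection of networks that is invariant under relabeling. It is *finite* if its members have a bounded number of edges. Put $w(\alpha)=\lambda^{|\alpha|}k^{-v(\alpha)}$, and define
$$(X_{\mathcal F})_{iR}=\sum_{\alpha}w(\alpha)B^\alpha,\qquad \Phi_\rho(\mathcal F)=\sum_{v\ge0}\frac{\rho^v}{v!}\sum_{\alpha}\chi^{|\alpha|}.$$
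The first sum is over the $(i,R)$-networks in $\mathcal F$. The last is over those with a prescribed set of $v$ inner vertices. We write $\Phi$ for $\Phi_\rho$.

The weight $w$ is multiplicative under parallel composition, and $w(\alpha\cdot\beta)=w(\alpha)w(\beta)/k$. Since $n/k^2=\rho$, the $(i,R)$-networks in a finite family satisfy
$$\sum_\alpha w(\alpha)^2=\Phi(\mathcal F)+O(1/n).\tag{4.1}$$
This remains true if the inner vertices are required to avoid a bounded set.

### 4.2 The order of a matrix

Consider a matrix whose entries are polynomials of bounded degree, written $M_{iR}=\sum_\alpha M_{iR}(\alpha)B^\alpha$. We say that $M$ has *order $t$* if, uniformly in $i,R,\alpha$,
$$|M_{iR}(\alpha)|=O\big(n^{\,t-(v(\alpha)+f(\alpha))/2}\big).$$
The term $f(\alpha)$ accounts for the $k$ clusters in which a component without poles could lie.

We write $M\approx M'$ if $M-M'$ has order $-1/2$. A *network matrix* has order $0$ and has nonzero coefficients only on networks. It is *proper* if the empty network has coefficient zero. For a finite family, $X_{\mathcal F}$ is a network matrix.

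**Lemma 6.** *If $M$ has order $t$, then $\mathrm EM_{iR}=O(n^t)$. If $R$ lies in a cluster $C$ and $\alpha$ is a nonempty network, then $\mathrm EB^\alpha=\lambda^{|\alpha|}\mathbf 1\{V(\alpha)\subseteq C\}$. For such $R$ and a finite family $\mathcal F$ of nonempty networks,*
$$\mathrm E(X_{\mathcal F})_{iR}=\Phi(\mathcal F)\mathbf 1\{i\in C\}+o(1).$$

*Proof.* We have $\mathrm EB^\alpha=\lambda^{|\alpha|}$ if every component of $\alpha$ lies within a cluster, and $\mathrm EB^\alpha=0$ otherwise. Each isomorphism type has $O(s^vk^f)=O(n^{(v+f)/2})$ copies of the first kind. This gives the first two claims. The third follows because $s/k=\rho$. ∎

### 4.3 The two products

**Lemma 7.** *Let $M$ and $M'$ have orders $t$ and $t'$.*

*(a) $M\circ M'$ has order $t+t'$. If both are network matrices, then $M\circ M'\approx Y$, where*
$$Y_{iR}=\sum M_{iR}(\alpha)M'_{iR}(\beta)\,\kappa^{|\zeta|}B^{(\alpha\triangle\beta)\cup\zeta}.$$
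*The sum is over pairs $\alpha,\beta$ whose common inner vertices all lie in common pieces, and over sets $\zeta$ of common edges from $i$ to $R$.*

*(b) $M\star M'$ has order $t+t'+1/2$. It has order $t+t'$ if one factor is supported on nonempty networks. If both are proper network matrices, then $M\star M'\approx Y$, where*
$$Y_{iR}=\frac1k\sum_l\sum M_{il}(\alpha)M'_{lR}(\beta)\,B^{\alpha_1\cdot\beta_1}.$$
*The inner sum is over pairs $\alpha=\alpha_1\cdot\tau$ and $\beta=\bar\tau\cdot\beta_1$, where $\tau$ runs from some vertex $x$ to $l$ and $V(\alpha)\cap V(\beta)=V(\tau)$. The factor $\alpha_1$ is absent if $x=i$, and $\beta_1$ is absent if $x\in R$. If $x=l$, then $\tau$ is absent and $V(\tau)$ means $\{l\}$.*

*Proof.* Since $B_e^2=1+\kappa B_e$,
$$B^\alpha B^\beta=\sum_{\zeta\subseteq\alpha\cap\beta}\kappa^{|\zeta|}B^{\delta},\qquad\delta=(\alpha\triangle\beta)\cup\zeta.$$
Expand the $(i,R)$ entry of the product in this way. A *term* is a choice of $\alpha,\beta,\zeta$, and also of $l$ in (b). In this proof "pole" means a vertex of $\{i\}\cup R$.

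Let $G$ be the graph with vertex set $V(\alpha)\cup V(\beta)$ and edge set $\delta$. Let $z$ be its number of isolated non-poles. Then $G$ has $g=f(\delta)+z$ pole-free components. In (a), let $T$ be the set of common inner vertices. In (b), let $T=V(\alpha)\cap V(\beta)$, so that $l\in T$. Define
$$d=|T|+f(\alpha)+f(\beta)-g.$$
A non-pole outside $T$ belongs to only one of $\alpha,\beta$, and it keeps all its edges in $G$. So a pole-free component of $G$ that misses $T$ is one of the components counted by $f(\alpha)$ or $f(\beta)$. Hence $d\ge0$.

*Counting.* The graph $G$ has $v(\delta)+z$ non-poles. This number equals $v(\alpha)+v(\beta)-|T|$ in (a), and $v(\alpha)+v(\beta)+2-|T|$ in (b). There are boundedly many isomorphism types of terms. For a given $\delta$, each type has $O(n^z)$ terms. Multiply this count by the bounds on the coefficients, and in (b) also by $1/k$. We find that any collection of terms of one type has order
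$$t+t'-\tfrac d2\ \text{ in (a)},\qquad t+t'+\tfrac{1-d}2\ \text{ in (b)}.$$

In (b), suppose that $\alpha$ is a nonempty network. Follow an $i$–$l$ path of $\alpha$ until it first meets $T$. The edges traversed belong to $\alpha$ alone, so they lie in $G$. Thus some vertex of $T$ is in the component of a pole, and $d\ge1$. If $\beta$ is a nonempty network, follow one of its paths backwards from $R$ instead. This proves all the claims about orders.

*An observation.* Now let $\alpha$ and $\beta$ both be networks. We claim that a pole-free component of $G$ with exactly one vertex of $T$ is a single vertex.

Otherwise it contains a vertex $u\notin T$, which is an inner vertex of just one of the networks. Take a path of that network through $u$, as in the definition of a network. Follow it in both directions until it meets $T$ or a pole. All edges traversed lie in $G$. So the component contains two distinct vertices, each in $T$ or a pole, which is a contradiction.

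Note that at an isolated vertex of $G$, every edge of $\alpha\cup\beta$ lies in $(\alpha\cap\beta)\setminus\zeta$.

*Leading terms in (a).* We may discard terms with $d\ge1$. If $d=0$, the vertices of $T$ lie in distinct pole-free components, so all of them are isolated. Their inner neighbors in $\alpha$ or $\beta$ are then also in $T$. Hence each piece that meets $T$ is a piece of both networks. Also $\zeta$ can contain only edges from $i$ to $R$. These are the terms listed in (a).

*Leading terms in (b).* We may discard terms with $d\ge2$. If $d=1$, exactly one vertex $x\in T$ lies in a component with a pole. The vertices of $T_0=T\setminus\{x\}$ lie in distinct pole-free components, so they are isolated. If $T_0$ is empty, then $x=l$ and $\delta=\alpha\cdot\beta$.

Suppose $T_0$ is nonempty. Then $\tau=\alpha\cap\beta$ is exactly the set of edges touching $T_0$, and $\zeta$ is empty. In either network, $x$ is the only neighbor of $T_0$ outside $T_0$. An $i$–$l$ path through a vertex of $T_0$ visits $x$ at most once, so it has an end in $T_0$. That end must be $l$, since $T_0$ contains no pole.

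Therefore every $i$–$l$ path of $\alpha$, and every $l$–$R$ path of $\beta$, splits at $x$ into a path in $\tau$ and a path avoiding $T_0$. This gives the factorizations in (b). ∎

By Lemma 7, the relation $\approx$ is preserved by $\circ$ among matrices of order $0$. It is preserved by $\star$ among matrices that are $\approx$ proper network matrices, since the product of two errors has order $-1+1/2$. Lemmas 6 and 7(a) also show that
$$M\approx0\quad\Longrightarrow\quad\mathrm EM_{iR}^2=O(1/n).\tag{4.2}$$

## 5 The matrices computed by the algorithms

Let $\mathcal S$ be a finite family of series networks. Write $\mathcal S^{(m)}$ for the parallel compositions of $m$ members of $\mathcal S$. Write $\mathrm{Par}(\mathcal S)$ for the nonempty parallel compositions of at most $L$ members of $\mathcal S$ and any set of edges from $i$ to $R$. The series members of $\mathrm{Par}(\mathcal S)$ are exactly those of $\mathcal S$.

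**Lemma 8.** *If $\Gamma\approx X_{\mathcal S}$ and $\gamma=\Phi(\mathcal S)$, then $Q_m\approx X_{\mathcal S^{(m)}}$ and $\mathrm{Par}(\Gamma,\gamma)\approx X_{\mathrm{Par}(\mathcal S)}$. Moreover*
$$\Phi(\mathcal S^{(m)})=\gamma^m/m!,\qquad\Phi(\mathrm{Par}(\mathcal S))=(1+\chi)^re_L(\gamma)-1.$$

*Proof.* Apply Lemma 7(a) to $X_{\mathcal S}\circ X_{\mathcal S^{(m)}}$. Each $\alpha\in\mathcal S$ has one piece. So in a leading term, $\alpha$ either shares no inner vertex with $\beta$ or is a piece of $\beta$.

The first case produces each member of $\mathcal S^{(m+1)}$ exactly $m+1$ times. The second produces $\delta=\beta\setminus\alpha$ with total coefficient $w(\delta)\sum_\alpha w(\alpha)^2$. By (4.1),
$$X_{\mathcal S}\circ X_{\mathcal S^{(m)}}\approx(m+1)X_{\mathcal S^{(m+1)}}+\gamma X_{\mathcal S^{(m-1)}}.$$
This is the recursion (3.1), so the claim about $Q_m$ follows by induction. Multiplication by $\Lambda$ adds the edges from $i$ to $R$. The values of $\Phi$ follow from the product rule for exponential generating functions. ∎

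**Lemma 9.** *Let $\mathcal K$ be a finite family of links with two poles, closed under reversal, and let $b=\Phi(\mathcal K)$. Let $\mathcal F$ be a finite family of nonempty networks whose series members are exactly $\mathcal K\cdot\mathcal F'$, for some family $\mathcal F'$ (possibly with no members). Then*
$$X_{\mathcal K}\star X_{\mathcal F}\approx X_{\mathcal K\cdot\mathcal F}+\rho b\,X_{\mathcal F'},\qquad\Phi(\mathcal K\cdot\mathcal F)=\rho b\,\Phi(\mathcal F).$$

*Proof.* Apply Lemma 7(b). Since $\alpha$ is a link, either $\tau$ or $\alpha_1$ is absent. The terms with $\tau$ absent give $X_{\mathcal K\cdot\mathcal F}$, because the decomposition into links is unique. Uniqueness also gives the formula for $\Phi$.

If $\alpha_1$ is absent, then $\beta=\bar\alpha\cdot\beta_1$ for a nonempty $(i,R)$-network $\beta_1$. This $\beta$ lies in $\mathcal F$ exactly when $\beta_1\in\mathcal F'$. By (4.1), the total coefficient of $B^{\beta_1}$ is
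$$k^{-2}w(\beta_1)\sum_l\sum_\alpha w(\alpha)^2=(\rho b+O(1/n))\,w(\beta_1).\qquad∎$$

The numbers $b$ and $\gamma$ in the algorithms are polynomials in $\rho$. Their *limiting values* are their values at $\rho=c^2$.

**Lemma 10.** *(a) Algorithm 1 ends with $K\approx X_{\mathcal K}$, $b=\Phi(\mathcal K)$, $\Gamma\approx X_{\mathcal S}$ and $\gamma=\Phi(\mathcal S)$. Here $\mathcal K$ and $\mathcal S$ are finite families of SP links and SP series networks respectively, both closed under reversal.*

*As $L\to\infty$, the limiting value of $\gamma$ tends to infinity if $c>c_*$. If $c\le c_*$, the limiting values of $\gamma$ and $b$ tend to $\gamma_c$ and $\psi(\gamma_c)$, and the family of all SP networks has $\Phi_{c^2}=\phi_c$.*

*(b) Run Algorithm 2 with $K\approx X_{\mathcal K}$ and $b=\Phi(\mathcal K)$, where $\mathcal K$ is as in Lemma 9. Then $\Gamma\approx X_{\mathcal S}$ and $\gamma=\Phi(\mathcal S)$ for a finite family $\mathcal S$ of series networks. If $c^2\Phi_{c^2}(\mathcal K)>\xi_r$, the limiting value of $\gamma$ tends to infinity with $L$.*

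*Proof.* (a) Initially $\mathcal S$ has no members. By Lemma 8, step 1 produces $\mathcal K=\mathrm{Par}(\mathcal S)\setminus\mathcal S$, which consists of links. By Lemma 9 and induction, $S_m\approx X_{\mathcal K\cdots\mathcal K}$ with $m$ factors, and this family has $\Phi=\rho^{m-1}b^m$. Step 3 takes the union over $2\le m\le L$. All these operations preserve closure under reversal.

The families increase with $L$ and with the round number. By induction on the number of edges, every SP link and every SP series network eventually appears. So the limiting values increase to $b_\infty$ and $\gamma_\infty$, the values of $\Phi_{c^2}$ on these two infinite families. If $\gamma_\infty$ is finite, then
$$b_\infty=\psi(\gamma_\infty),\qquad\gamma_\infty=\sum_{m\ge2}c^{2m-2}b_\infty^m=\frac{c^2b_\infty^2}{1-c^2b_\infty}.$$
Thus $\gamma_\infty$ solves (2.2), which forces $c\le c_*$ and $\gamma_\infty\ge\gamma_c$.

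Conversely, let $c\le c_*$. By (2.2), $c^2\psi(\gamma_c)<1$, and $\gamma_c$ is a fixed point of the untruncated update of $\gamma$. That update is increasing and dominates the truncated one. Hence $\gamma_\infty\le\gamma_c$.

(b) Let $\mathcal S_0$ and $\mathcal F_{-1}$ have no members. Put $\mathcal F_t=\mathrm{Par}(\mathcal S_t)$ and $\mathcal S_{t+1}=\mathcal K\cdot\mathcal F_t$. The series members of $\mathcal F_t$ are $\mathcal K\cdot\mathcal F_{t-1}$. So Lemmas 8 and 9 give $F_t\approx X_{\mathcal F_t}$, $\Gamma_t\approx X_{\mathcal S_t}$ and $\gamma_t=\Phi(\mathcal S_t)$ by induction.

Under the stated condition, the untruncated recursion for $\gamma_t$ has no nonnegative fixed point, by the definition of $\xi_r$. Its iterates therefore increase to infinity. The truncated iterates increase with $t$, and for each fixed $t$ they converge to the untruncated ones as $L\to\infty$. The claim follows. ∎

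## 6 Proof of the algorithms' correctness

We first show that the scores are accurate on every cluster, in every relevant column. We then fix events that hold for all vertex subsets at once. This allows Algorithm 3 to reuse the edges that produced the scores.

### 6.1 Technical lemmas

We use hypercontractivity [16, Theorem 10.21] in the following form. Let $Y$ be a polynomial of degree at most $D$ in independent variables, each of which takes each of its values with probability at least $\nu$. Then for every $t>2$ we have $\|Y\|_t=O(\|Y\|_2)$, with a constant depending only on $t,D,\nu$.

**Lemma 11.** *Let $\Gamma\approx X_{\mathcal S}$ and $\gamma=\Phi(\mathcal S)$ for a finite family $\mathcal S$ of series networks. Almost surely, uniformly over all clusters $C$ and all roots $R$ contained in some cluster,*
$$\frac1s\sum_{i\in C}\big(\Gamma_{iR}-\gamma\mathbf 1\{R\subseteq C\}\big)^2=\gamma+o(1).\tag{6.1}$$

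*Proof.* Let $M\approx X_{\mathcal F}$ for a finite family $\mathcal F$ of nonempty networks, and put $Y=\frac1s\sum_{i\in C}M_{iR}$. By Lemma 6, $\mathrm EY=\Phi(\mathcal F)\mathbf 1\{R\subseteq C\}+o(1)$. We claim that $\operatorname{Var}Y=O(n^{-1/2})$.

By (4.2) we may take $M=X_{\mathcal F}$. Its entries have bounded second moments by Lemmas 6 and 7(a). So it suffices to show that entries in distinct rows $i,i'$ have covariance $O(n^{-1/2})$.

Let $\alpha$ be an $(i,R)$-network and $\beta$ an $(i',R)$-network with $\operatorname{Cov}(B^\alpha,B^\beta)\ne0$. They share an edge, so $T=(V(\alpha)\cap V(\beta))\setminus R$ is nonempty. Let $G$ have vertex set $V(\alpha)\cup V(\beta)$ and edge set $\alpha\triangle\beta$. Each component of $G$ lies within a cluster, since otherwise $\mathrm E[B^\alpha B^\beta]$ and $\mathrm EB^\alpha\,\mathrm EB^\beta$ both vanish.

Call the vertices of $G$ outside $R\cup\{i,i'\}$ *free*. There are $v(\alpha)+v(\beta)-|T|$ of them. Every component consisting of free vertices meets $T$, as in Lemma 7. The component of $i$ also meets $T$. Indeed, $\alpha-R$ is connected, and we can follow a path in it from $i$ until it first reaches $T$. So at most $|T|-1$ components consist of free vertices. The number of such pairs $\alpha,\beta$ of each isomorphism type is therefore
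$$O\big(s^{v(\alpha)+v(\beta)-|T|}k^{|T|-1}\big)=O\big(n^{(v(\alpha)+v(\beta)-1)/2}\big).$$
Each pair contributes $O(w(\alpha)w(\beta))$ to the covariance. This proves the claim.

By hypercontractivity and Markov's inequality, $\Pr[|Y-\mathrm EY|>n^{-1/8}]=O(n^{-t/8})$ for every fixed $t$. So we may take a union bound over $C$ and $R$.

Apply this to $\Gamma$ and to $Q_2$, using Lemma 8. Their averages are $\gamma\mathbf 1\{R\subseteq C\}+o(1)$ and $\frac12\gamma^2\mathbf 1\{R\subseteq C\}+o(1)$. Since $\Gamma\circ\Gamma=2Q_2+\gamma J$, expanding the square gives (6.1). ∎

**Lemma 12.** *There is a constant $a_0=a_0(p,q)$ such that a.s. both of the following hold.*

1. *For every nonempty $U\subseteq[n]$, we have $\|(B-\lambda H)[U]\|_2\le a_0\sqrt{|U|\ln(en/|U|)}$.*
2. *Every vertex has $(p+o(1))s$ neighbors in its own cluster and $(q+o(1))s$ in each other cluster.*

*Proof.* Apart from the diagonal $-\lambda I$, the matrix $B-\lambda H$ is symmetric with independent, bounded, centered entries. An $m\times m$ matrix of this kind has norm $O(\sqrt m+t)$ with probability at least $1-4e^{-t^2}$ [18, Corollary 4.4.8]. Take $t^2=2m\ln(en/m)$. There are at most $(en/m)^m$ sets of size $m$, so the total failure probability is at most $4\sum_m(en/m)^{-m}=o(1)$. The second statement follows from Hoeffding's inequality and a union bound. ∎

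**Lemma 13.** *Assume the conclusions of Lemma 12, and let $n$ be large. On every input, Algorithm 3 returns either nothing or a cluster.*

*There is also a constant $\gamma_{\min}=\gamma_{\min}(p,q,c)$ with the following property. If $\gamma\ge\gamma_{\min}$, the root $R$ lies in a cluster $C$, and (6.1) holds for $R$ and every cluster, then Algorithm 3 returns $C$ with probability $1-O(n^{-2})$.*

*Proof.* By Lemma 12, every set $W$ of size $s$ satisfies
$$\mathbf 1_W^\top B\mathbf 1_W=\lambda\sum_{C'}|W\cap C'|^2+o(s^2),\tag{6.2}$$
where $C'$ runs over the clusters. If $W$ passes the test in step 3, then some cluster $C'$ has $|W\cap C'|\ge(1-\epsilon-o(1))s$. Vertices of $C'$ then have at least $(p-\epsilon-o(1))s$ neighbors in $W$. All other vertices have at most $(q+\epsilon+o(1))s$. So step 4 returns $C'$.

For the second claim, put $\eta=5/\gamma_{\min}$. By (6.1), $U$ misses at most $\eta s$ vertices of $C$ and contains at most $\eta s$ vertices of each other cluster. In particular $|U|\le2\eta n$.

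Let $\mathbf u=\mathbf 1_C/\sqrt{|C|}$, and pad submatrices with zeros. The block of $H[U]/s$ belonging to $C$ is within $O(\sqrt\eta)$ of $\mathbf u\mathbf u^\top$. The other blocks have norm at most $\eta$. With Lemma 12 this gives
$$\epsilon_0:=\Big\|\frac{B[U]}{\lambda s}-\mathbf u\mathbf u^\top\Big\|_2=O\big(\sqrt{\eta\ln(1/\eta)}\big),$$
where the constant depends only on $p,q,c$. Choose $\gamma_{\min}$ so large that $\epsilon_0\le\epsilon/10$.

By Weyl's inequalities, $B[U]/(\lambda s)$ has one eigenvalue above $3/4$ and all others in $[-1/4,1/4]$. By the eigenvalue equation, its top unit eigenvector $\mathbf z$ has a component of norm at most $4\epsilon_0/3$ orthogonal to $\mathbf u$.

With probability $1-O(n^{-2})$, the normalized Gaussian vector has inner product at least $n^{-3}$ with $\mathbf z$ in absolute value. Step 2 then gives $\mathbf y/\|\mathbf y\|_2$ within $o(1)$ of $\pm\mathbf z$. So the vector with entries $|y_i|/\|\mathbf y\|_2$ is within $2\epsilon_0+o(1)$ of $\mathbf u$.

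Match the vertices of $W\setminus C$ with those of $C\setminus W$, leaving $o(s)$ unmatched. By the choice of $W$, each matched pair contributes at least $1/(2|C|)$ to the squared distance between these two vectors. Hence $|W\setminus C|\le(8\epsilon_0^2+o(1))s$. By (6.2) the test is passed, and step 4 returns $C$. ∎

### 6.2 Main proof

*Proof of Theorem 4.* In each case we use Lemma 10 to choose constants for which the limiting value of $\gamma$ exceeds $\gamma_{\min}$. Lemmas 11–13 then show that a.s. every root used that lies inside a cluster yields that cluster, and that no call returns a wrong set.

For (a), run Algorithm 1 and round all $n$ columns.

For (b), run Algorithm 2 on the column of the given vertex, with $K=\lambda B$ and $b=\chi$. Here $\mathcal K$ consists of the single edge. Then round this column.

For (c), run Algorithm 1 with $L$ so large that the limiting value of $\rho b$ exceeds $\xi_2$. Draw $\lceil k^2\ln n\rceil=O(n\log n)$ independent uniform pairs $R$. A given cluster contains none of them with probability $n^{-1+o(1)}$, so a.s. every cluster contains one. Run Algorithm 2 with $r=2$ on these columns, using the $K$ and $b$ just computed, and round each column.

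The running times follow from Section 3.1. ∎

## 7 Below the threshold

### 7.1 Alternating programs

*Proof of Theorem 5.* We claim that every matrix $M$ of a program satisfies $M\approx M^0$, where $M^0$ is a proper network matrix supported on SP networks, with coefficients depending only on isomorphism type.

This holds for $B$ and is preserved by linear combinations and transposes. By Lemma 7(b) it is preserved by $\star$, since $\alpha_1\cdot\beta_1$ is a nonempty SP network. By Lemma 7(a), the leading terms of an entrywise product are SP networks or the empty network. The mean of a polynomial in $G(n,q)$ is its coefficient on the empty graph. So centering removes the empty network, up to an error of order $-1/2$. This proves the claim.

Write $m(\alpha)$ for the coefficients of $M^0$, and let $\mathcal F$ be a finite SP family containing its support. Take $i,i',j$ as in the definition of SNR. Lemma 6 gives $\mathrm EM_{i'j}=o(1)$. In $M^0\circ M^0$, a leading term yields the empty network only when $\alpha=\beta$, and nonempty networks with poles $i',j$ have mean zero. Hence
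$$\operatorname{Var}M_{i'j}=\sum_\alpha m(\alpha)^2+o(1).$$
Among the copies of each type with poles $i,j$, a fraction $(1+o(1))k^{-v(\alpha)}$ lies inside their cluster. Hence
$$\mathrm EM_{ij}=\sum_\alpha m(\alpha)w(\alpha)+o(1).$$
The Cauchy–Schwarz inequality and (4.1) give $\limsup\mathrm{SNR}(M)\le\Phi_{c^2}(\mathcal F)$, with equality when $M\approx X_{\mathcal F}$. For $c\le c_*$ this is at most $\phi_c$, by Lemma 10(a).

For the other direction, Algorithm 1 is a program. Indeed, by the proof of Lemma 8 its entrywise products $\Gamma\circ\Gamma-\gamma J$, $\Gamma\circ Q_m$ for $m\ge2$, and $B\circ Q_m$ for $m\ge1$ are centered to within $O(n^{-1/2})$. Its final matrix $K+\Gamma\approx X_{\mathcal K\cup\mathcal S}$ has SNR tending to the limiting value of $b+\gamma$. Let $L\to\infty$ and apply Lemma 10(a). ∎

A program that never uses $\circ$ produces only paths. The family of paths has $\Phi_{c^2}=\sum_{m\ge1}c^{2m-2}\chi^m$, which is finite exactly below the Kesten–Stigum bound. So the gain comes from the alternation.

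### 7.2 Polynomials of high degree

Programs have bounded degree, while spectral methods usually need degree $\log n$. We now allow far larger degrees and arbitrary coefficients. As in [5, 7, 11], we use the version of the model in which the vertices receive independent uniform labels from $[k]$. With probability $1-e^{-n^{\Omega(1)}}$ the resulting partition satisfies Definition 2, so Theorem 4 applies to this version too.

Take vertices $1$ and $2$ as poles. Write $\mathrm E_1$ for expectation given that their labels agree, and $\mathrm E_0$ for expectation given that they differ. The *core* of a graph is the network formed by its edges that lie on $1$–$2$ paths. The next inequality holds for all $n$ and $k$.

**Theorem 14.** *Let $\mathcal F$ be a family of nonempty networks with at most $D\le k-2$ inner vertices. Let $Y$ be any linear combination of monomials $B^\beta$ whose cores are empty or belong to $\mathcal F$. Then*
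$$(\mathrm E_1Y-\mathrm E_0Y)^2\le\Phi_{\rho'}(\mathcal F)\operatorname{Var}_0Y,\qquad\rho'=\frac n{k(k-D-1)}.$$

*Proof.* For $\alpha\in\mathcal F$, let $I_\alpha$ be the indicator that the vertices of $V(\alpha)$ have pairwise distinct labels. Put
$$\pi_\alpha=\mathrm E_0I_\alpha=\prod_{m=2}^{v(\alpha)+1}\Big(1-\frac mk\Big),\qquad u_\alpha=\frac{I_\alpha B^\alpha}{\pi_\alpha}.$$
Given labels with $I_\alpha=1$, the variables $B_e$ for $e\in\alpha$ are independent, with mean $0$ and variance $1$. It follows that
$$\mathrm E_0u_\alpha=0,\qquad\mathrm E_0u_\alpha^2=1/\pi_\alpha,\qquad\mathrm E_0[u_\alpha u_{\alpha'}]=0\quad(\alpha\ne\alpha').\tag{7.1}$$

We next show that $\mathrm E_0[u_\alpha B^\beta]=0$ unless $\alpha$ is the core of $\beta$. The expectation vanishes unless $\alpha\subseteq\beta$. In that case it equals $\lambda^{|\beta\setminus\alpha|}$ times the probability, given $I_\alpha=1$, that each component of $\beta\setminus\alpha$ has a single label. This probability is zero if some path in $\beta\setminus\alpha$ joins two vertices of $V(\alpha)$.

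Add a new edge $e_0$ between the poles. The core of $\beta$, together with $e_0$, is the block of $\beta+e_0$ that contains $e_0$. The graph $\alpha+e_0$ is a nonseparable subgraph of this block. A nonseparable subgraph is a whole block if and only if no path outside it joins two of its vertices [4, Section 5.3]. So there is no such path exactly when $\alpha$ is the core of $\beta$.

Now let $\alpha$ be the core of $\beta$. Each component of $\beta\setminus\alpha$ meets $V(\alpha)$ at most once. So the probability $\theta$ that each such component has a single label does not depend on the labels of $V(\alpha)$. If $\alpha$ is empty, this gives $\mathrm E_1B^\beta=\mathrm E_0B^\beta$. Otherwise $\mathrm E_0B^\beta=0$, and
$$\mathrm E_1B^\beta=\lambda^{|\beta|}k^{-v(\alpha)}\theta=w(\alpha)\,\mathrm E_0[u_\alpha B^\beta].$$

Put $u=\sum_{\alpha\in\mathcal F}w(\alpha)u_\alpha$. By linearity, $\mathrm E_1Y-\mathrm E_0Y=\mathrm E_0[uY]$. By (7.1), $\mathrm E_0u=0$ and
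$$\mathrm E_0u^2=\sum_{\alpha\in\mathcal F}\frac{w(\alpha)^2}{\pi_\alpha}\le\Phi_{\rho'}(\mathcal F).$$
The inequality uses $\binom{n-2}v\le n^v/v!$ and $\pi_\alpha\ge(1-(D+1)/k)^{v(\alpha)}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Corollary 15.** *For every $c<c_*$ there is $\epsilon>0$ such that the following holds for large $n$. Suppose that the core of each monomial of a nonconstant $Y$ is empty or is an SP network with at most $\epsilon\sqrt n$ inner vertices. Then*
$$\operatorname{Corr}(Y,H_{12})^2\le\phi_{c_*}/k.$$

*Proof.* For small $\epsilon$ we have $\rho'\le c_*^2$. So the constant in Theorem 14 is at most $\phi_{c_*}$, by Lemma 10(a). It remains to note that
$$\operatorname{Cov}(Y,H_{12})=(\mathrm E_1Y-\mathrm E_0Y)\operatorname{Var}H_{12},$$
that $\operatorname{Var}H_{12}=\frac1k(1-\frac1k)$, and that $\operatorname{Var}Y\ge(1-\frac1k)\operatorname{Var}_0Y$. ∎

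Theorem 14 is asymptotically exact for every finite family. The moment computation in Section 7.1 applies to any $X_{\mathcal F}$, series-parallel or not, and gives the ratio $\Phi(\mathcal F)+o(1)$. In particular, for each fixed $D$, the best signal-to-noise ratio among *all* polynomials of degree at most $D$ converges to $\Phi_{c^2}$ of the family of nonempty networks with at most $D$ edges.

## Appendix A. Comparison with previous results

The table lists guarantees for exact recovery when $p=1$, $q=1/2$ and $s\sim c\sqrt n$. The Kesten–Stigum bound is $c=1$. Several of the cited results also cover settings that we do not consider.

| Paper | Sufficient $c$ | Algorithm type | Time |
|---|---|---|---|
| Ames [2]; Chen and Xu [6] | large constant | Convex programming | polynomial |
| Cole, Friedland and Reyzin [8] | $288$ | Spectral | $O(n^3)$ |
| Mao and Zhang [15] | order $\log^6n$ | Spectral | polynomial |
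| Theorem 4(b) | $0.482$ | Alternating, one column | $O(n^2\log n)$ per cluster |
| Theorem 4(a) | $0.358$ | Alternating | $O(\mathrm{MM}(n)\log n)$ |
| Theorem 4(c) | $0.298$ | Alternating, with guessed pairs | $O(\mathrm{MM}(n)\log^2n)$ |

The constant $c_*$ is optimal in the sense of Theorem 5 and Corollary 15. We do not know the least constant that arbitrary algorithms can attain in matrix multiplication time.
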